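# A Sharp Small-Gain Inequality in Hardy-Schatten Norms and a Variational Principle for Output Energy Cumulant Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stable, strictly proper, finite-dimensional linear system in feedback with a causal linear perturbation whose gain varies in time and need not be bounded. For every real $q\ge1$, we show that volumes in the closed-loop state space grow at an exponential rate of at most one half of the $q$th power of the Hardy-Schatten $\mathcal H_q$-norm of the system, multiplied by the time average of the $q$th power of the gain. The factor $1/2$ is the best possible for each $q$. For memoryless perturbations, this gives a stability criterion which needs only one moment of the gain. We then consider output energy cumulant costs with nonnegative, suitably normalised weights. The weights determine a constraint on the tail of the gain distribution, and the cost equals the worst-case volume growth rate under this constraint in the limit of slow perturbations with long memory. When arbitrarily fast perturbations are allowed, the worst-case rate is still bounded on both sides by the cost, up to a constant factor and a rescaling of the system. For the normalised quadro-quartic cost, the two differ by a factor of at most $127$.

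## I. Introduction

We consider stable multivariable linear systems in state space whose output is returned to the input through an uncertain linear element. The gain of this element may be small most of the time and very large in occasional bursts. We ask which characteristic of the nominal system limits the instability that such a feedback can cause.

For a uniformly bounded gain, the small-gain theorem [3] points to the $\mathcal H_\infty$-norm. Between this norm and the $\mathcal H_2$-norm lie the Hardy-Schatten norms $\|F\|_q$, which integrate the $q$th powers of all the singular values of the transfer function $F$. Vladimirov and Petersen [1] showed that the quantities $\|F\|_{2k}^{2k}$ govern the growth of the cumulants of the output energy under white noise. They proposed minimizing linear combinations of them, called *output energy cumulant* (OEC) costs, and developed the case $\|F\|_2^2+\theta\|F\|_4^4/2$ as linear quadro-quartic Gaussian (LQQG) control.

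The risk-sensitive index is an OEC cost with a known robustness interpretation [4]. In [2], Vladimirov and Petersen raised the question of a variational principle which would tie the weights of a general OEC cost to robustness, and obtained an inequality for uncertainty in the spectrum of the input noise. Uncertainty of that kind cannot destabilize the system. The present paper addresses the question for uncertainty in the feedback loop.

Our first result is a small-gain inequality for every real $q\ge1$. If the perturbation has gain $\kappa_t$, then the logarithmic expansion of volumes in the closed loop over the interval $[0,T]$ is at most
$$
\frac12\,\|F\|_q^q\int_0^T\kappa_t^q\,dt,
$$
up to a logarithmic remainder. The perturbation may be time-varying and have an infinite-dimensional state. The factor $1/2$ depends neither on $q$ nor on the dimensions, and no smaller factor serves for all systems. For memoryless perturbations, this bounds the sums of Lyapunov exponents and yields an almost sure stability criterion in the stationary ergodic case.

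Our second result is a converse for each individual system. To an OEC cost with nonnegative, suitably normalised weights we attach a bound on the fraction of time for which the gain may exceed each level. The $\mathcal H_{2k}$-norm corresponds to a power-law tail of index $2k$. The cost is exactly the worst-case volume growth rate in the limit of slow perturbations with long memory. Fast perturbations can raise this rate only by a universal factor and a rescaling of $F$. The converse uses perturbations with memory and is not claimed for memoryless ones.

Stability criteria based on averages of a random perturbation and a quadratic Lyapunov function go back at least to Infante [5]. Volume growth in Lur'e systems was bounded by Smith [6] and, through a Riccati inequality for compound matrices, by Ofir, Ovseevich and Margaliot [7]. A small-gain approach to entropy is developed in [8]. The conditions in [6]–[8] restrict the feedback pointwise rather than on average. Closest in form to our inequality is Lieb's estimate [9] of sums of Lyapunov exponents of fluid flows by means of the Lieb-Thirring inequality [10]. That argument uses the self-adjoint part of the generator, which depends on the state coordinates, whereas our rate depends only on the transfer function.

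The proofs combine two ideas from complex analysis: subharmonicity in a complex parameter, as used for Lyapunov exponents by Herman [11], and the sub-mean-value property of counting functions, as used by Shapiro [12]. They reduce the problem to the singular values of a weighted convolution operator, which are then estimated by known methods [13]–[15]. A by-product is the best exponential constant in the Carleman resolvent inequality for quasinilpotent operators in the Schatten classes of order $q\ge1$.

## II. Feedback of unbounded gain and volume expansion

Let $F=(A,B,C)$ be the real system
$$
\dot x_t=Ax_t+Bv_t,\qquad z_t=Cx_t, \tag{1}
$$
with state, input and output of dimensions $n$, $m$ and $p$. Throughout, $A$ is Hurwitz. The transfer function is $F(\lambda)=C(\lambda I-A)^{-1}B$, and $\sigma_1(\omega)\ge\sigma_2(\omega)\ge\dots$ are the singular values of $F(i\omega)$. For $q\ge1$, the Hardy-Schatten norm is given by
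$$
\|F\|_q^q:=\frac1{2\pi}\int_{-\infty}^{+\infty}\sum_j\sigma_j(\omega)^q\,d\omega. \tag{2}
$$
It is finite for $q>1$. We put $\|F\|_\infty:=\max_\omega\sigma_1(\omega)$. A norm $\|\cdot\|$ without a subscript is the operator norm. Also, $a_+:=\max(a,0)$ and $\ln^+a:=(\ln a)_+$.

Fix a time horizon $T>0$. A *gain* is a nonnegative integrable function $\kappa$ on $[0,T]$, and we write
$$
K:=\int_0^T\kappa_t\,dt.
$$
A *perturbation* has a real Hilbert state space $\mathfrak H$, possibly $\{0\}$. It is a linear operator $D=(D_{jk})_{1\le j,k\le2}$ which maps an initial state $\eta_0\in\mathfrak H$ and an input $y\in L^2([0,T],\mathbb R^p)$ to a terminal state $\eta_T\in\mathfrak H$ and an output $u\in L^2([0,T],\mathbb R^m)$. We require that the block $D_{22}:y\mapsto u$ be causal and that
$$
|\eta_T|^2+\int_0^T|u_t|^2dt\le|\eta_0|^2+\int_0^T|y_t|^2dt. \tag{3}
$$
The loop is closed with the gain divided equally between the input and output of the perturbation:
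$$
y_t=\sqrt{\kappa_t}\,z_t,\qquad(\eta_T,u)=D(\eta_0,y),\qquad v_t=\sqrt{\kappa_t}\,u_t. \tag{4}
$$

Any memoryless feedback $v_t=\Delta_tz_t$ with an integrable matrix function $\Delta$ has this form. Indeed, take $\mathfrak H=\{0\}$, $\kappa_t=\|\Delta_t\|$ and $u_t=\Delta_ty_t/\kappa_t$, with $u_t=0$ where $\kappa_t=0$. The class also contains delay lines and linear time-varying systems satisfying $\frac{d}{dt}|\eta_t|^2\le|y_t|^2-|u_t|^2$. For constant $\kappa$, it describes norm-bounded dynamic uncertainty.

For a bounded operator $X$ between Hilbert spaces, let $s_j(X)$ be its distance from the operators of rank less than $j$. If $X$ is compact, these numbers are its singular values. The largest logarithmic expansion of finite-dimensional volumes by $X$ is
$$
\mathbf V(X):=\sup_U\frac12\ln\det(U^*X^*XU)=\sum_{j\ge1}\ln^+s_j(X); \tag{5}
$$
see [16, Chapter V]. Here, $U$ ranges over isometric embeddings of finite-dimensional spaces, with dimension zero contributing the value $0$. The functional $\mathbf V$ vanishes on contractions, is unchanged by complexification, and satisfies
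$$
\mathbf V(XY)\le\mathbf V(X)+\mathbf V(Y),\qquad\mathbf V(I\oplus X)=\mathbf V(X). \tag{6}
$$
If $X-Y$ has rank at most $d$, then $s_{j+d}(X)\le s_j(Y)$, and so
$$
\mathbf V(X)\le\mathbf V(Y)+d\ln^+\|X\|. \tag{7}
$$

We measure the instability of the loop by $\mathbf V(\Phi)$, where
$$
\Phi:(x_0,\eta_0)\mapsto(x_T,\eta_T)
$$
is its transition operator. For a finite-dimensional time-invariant loop, $\mathbf V(\Phi)/T$ converges as $T\to+\infty$ to the sum of the positive real parts of the closed-loop eigenvalues.

To represent $\Phi$, consider the operator $\mathbf F:(x_0,u)\mapsto(x_T,y)$ defined by (1) and the first and last relations in (4). Its block $\Gamma:u\mapsto y$ is
$$
(\Gamma u)_t=\sqrt{\kappa_t}\int_0^tCe^{A(t-s)}B\sqrt{\kappa_s}\,u_s\,ds. \tag{8}
$$
Let $\beta\ge1$ bound the norms of $e^{At}$, $e^{At}B$, $Ce^{At}$ and $Ce^{At}B$ for all $t\ge0$. By the Cauchy-Schwarz inequality, the four blocks of $\mathbf F$ have norms at most $\beta$, $\beta\sqrt K$, $\beta\sqrt K$ and $\beta K$. Hence,
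$$
\|\mathbf F\|\le\beta(1+K). \tag{9}
$$
Now break the loop at $u$ and apply $\mathbf F$ followed by $D$:
$$
M:(x_0,\eta_0,u)\mapsto(x_T,\eta_0,y)\mapsto(x_T,\eta_T,u').
$$
With respect to the splitting into the state $(x,\eta)$ and the signal $u$, write
$$
M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&G\end{bmatrix},\qquad M_r:=\begin{bmatrix}M_{11}&rM_{12}\\M_{21}&rG\end{bmatrix},\qquad r>0, \tag{10}
$$
where $G=D_{22}\Gamma$.

**Lemma 1.** *The operator $G$ is compact and quasinilpotent. The loop (1), (4) has a unique solution for every $(x_0,\eta_0)$, and*
$$
\Phi=M_{11}+M_{12}(I-G)^{-1}M_{21}. \tag{11}
$$
*Moreover, for all $r>0$,*
$$
\mathbf V(M_r)\le\mathbf V(r\Gamma)+2n\ln\big(\beta(1+r)(1+K)\big). \tag{12}
$$

*Proof.* The kernel in (8) is square integrable, so $\Gamma$ and $G$ are compact. Split $[0,T]$ into $N$ intervals, on each of which $\kappa$ has integral $K/N$. By causality, $D_{22}$ and $\Gamma$ are block lower triangular for this splitting. So is $G$, and its diagonal blocks have norms at most $\beta K/N$. The spectral radius of $G$ is therefore at most $\beta K/N$ for every $N$, and hence vanishes. Closing the loop means setting $u'=u$, which has a unique solution and gives (11).

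Put $\mathbf F_r:=\mathbf F(I_n\oplus rI)$. Up to the order of the variables, $M_r$ is the product of the contraction $I_n\oplus D$ and the operator $I_{\mathfrak H}\oplus\mathbf F_r$. Thus $\mathbf V(M_r)\le\mathbf V(\mathbf F_r)$ by (6). Since $\mathbf F_r-(0\oplus r\Gamma)$ has rank at most $2n$, (12) follows from (7) and (9). ∎

## III. Subharmonic bounds for the closed loop

The next lemma bounds the expansion in the closed loop by that in the broken loop at different signal amplifications. It uses no property of $G$ beyond those in Lemma 1.

**Lemma 2.** *Let $M$ be any bounded operator on a direct sum of two Hilbert spaces, partitioned as in (10), with $G$ compact and quasinilpotent. Then, for all $R>1$ and $q\ge1$, the operator (11) satisfies*
$$
\mathbf V(\Phi)\le\frac{R+1}{R-1}\,\mathbf V(M_R), \tag{13}
$$
$$
\mathbf V(\Phi)\le\frac{q^2}2\int_{1/4}^{+\infty}\mathbf V(M_r)\,\frac{dr}{r^{q+1}}. \tag{14}
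$$

*Proof.* We may assume the spaces to be complex. Let $U$ be an isometric embedding of $\mathbb C^k$ into the first space, and let $\Phi U=W|\Phi U|$ be the polar decomposition. By (5), it suffices to prove both bounds for $\mathbf V(\Phi U)$. Since $G$ is quasinilpotent,
$$
\Theta(\zeta):=W^*\big(M_{11}+\zeta M_{12}(I-\zeta G)^{-1}M_{21}\big)U
$$
is an entire $(k\times k)$-matrix function, and $\Theta(1)=|\Phi U|$.

Let $\mathsf m$ be the normalised Lebesgue measure on the unit circle, and let $\lambda_j(\cdot)$ denote eigenvalues counted with algebraic multiplicity. Define
$$
g(\zeta):=\sum_{j=1}^k\ln^+|\lambda_j(\Theta(\zeta))|=\int\ln|\det(I-\xi\Theta(\zeta))|\,\mathsf m(d\xi), \tag{15}
$$
where the second equality is Jensen's formula. The first expression shows that $g$ is continuous and nonnegative, with $g(1)=\mathbf V(\Phi U)$. The second is an average of logarithms of moduli of entire functions of $\zeta$, so $g$ is subharmonic.

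We claim that
$$
\int g(r\lambda)\,\mathsf m(d\lambda)\le\mathbf V(M_r),\qquad r>0. \tag{16}
$$
For $|\xi|=1$, consider the compact operator
$$
X_\xi:=\begin{bmatrix}\xi W^*&0\\0&I\end{bmatrix}M_r\begin{bmatrix}U&0\\0&I\end{bmatrix}=\begin{bmatrix}\xi W^*M_{11}U&\xi rW^*M_{12}\\M_{21}U&rG\end{bmatrix}.
$$
Write $X_\xi=X'+X''$, where $X'$ retains only the first block row and $X''$ only the second. Then $X'$ has finite rank, $X''$ is quasinilpotent, and a block computation gives
$$
\det\big(I-\lambda X'(I-\lambda X'')^{-1}\big)=\det\big(I-\lambda\xi\Theta(r\lambda)\big).
$$
By the Weinstein-Aronszajn formula [17, Theorem IV.6.2], the zeros of this entire function of $\lambda$ are the reciprocals of the nonzero eigenvalues of $X_\xi$, with the same multiplicities. Its value at zero is $1$. Jensen's formula therefore yields
$$
\int\ln|\det(I-\lambda\xi\Theta(r\lambda))|\,\mathsf m(d\lambda)=\sum_j\ln^+|\lambda_j(X_\xi)|\le\mathbf V(X_\xi)\le\mathbf V(M_r).
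$$
The first inequality follows by applying (5) to the spectral subspace of the eigenvalues outside the closed unit disc, and the second follows from (6). The integrand is bounded above, so we may integrate over $\xi$ and interchange the integrals. In view of (15), this proves (16).

The Poisson kernel of the disc $|\zeta|<R$ at the point $1$ is at most $(R+1)/(R-1)$. Since $g$ is nonnegative and subharmonic, (16) implies (13).

To prove (14), use the map $w\mapsto\zeta=w^{-2/q}$ on the disc $|w-1|<1$, with the principal branch. It fixes the point $1$. It is injective because $|\arg w|<\pi/2$ and $q\ge1$, and its image lies in the region $|\zeta|>2^{-2/q}\ge1/4$. The function $g(w^{-2/q})$ is nonnegative and subharmonic, and $|dw/d\zeta|^2=(q/2)^2|\zeta|^{-q-2}$. Hence, with $\mathsf a$ denoting area,
$$
g(1)\le\frac1\pi\int_{|w-1|<1}g(w^{-2/q})\,\mathsf a(dw)\le\frac{q^2}{4\pi}\int_{|\zeta|>1/4}\frac{g(\zeta)}{|\zeta|^{q+2}}\,\mathsf a(d\zeta).
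$$
Passing to polar coordinates and using (16) gives (14). ∎

## IV. Small-gain inequality in Hardy-Schatten norms

**Theorem 1.** *Let $q\ge1$, and let the stable system (1) satisfy $\|F\|_q<+\infty$. There is a constant $c$, depending only on $n$, $\beta$ and $q$, such that for every horizon $T$, gain $\kappa$ and perturbation $D$,*
$$
\mathbf V(\Phi)\le\frac12\,\|F\|_q^q\int_0^T\kappa_t^q\,dt+c\ln\Big(2+\int_0^T\kappa_t\,dt\Big). \tag{17}
$$
*For each $q\ge1$, the assertion becomes false if $1/2$ is replaced by a smaller number, even for single-input single-output systems with constant memoryless feedback.*

*Proof.* Substitute (12) into (14). Since
$$
q^2\int_0^{+\infty}\ln^+(rs)\,\frac{dr}{r^{q+1}}=s^q,\qquad s\ge0,
$$
and $r^{-q-1}(1+\ln(1+r))$ is integrable over $r>1/4$, it follows that
$$
\mathbf V(\Phi)\le\frac12\sum_js_j(\Gamma)^q+c\ln(2+K).
$$
Inequality (A.1) of Appendix A now gives (17).

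To prove optimality, we show that for every $\epsilon>0$ there is a stable single-input single-output system (1) with
$$
F(1)=1,\qquad\|F\|_q^q<2+\epsilon. \tag{18}
$$
The function $F_*(\lambda):=(2/(\lambda+1))^{2/q}$ belongs to the Hardy space $\mathcal H_q$ of the right half-plane and satisfies
$$
F_*(1)=1,\qquad\|F_*\|_q^q=\frac1{2\pi}\int_{-\infty}^{+\infty}\frac{4\,d\omega}{1+\omega^2}=2.
$$
For $q=1$, it is rational and provides (18).

For $q>1$, the functions $(\lambda+a)^{-1}$, $a>0$, span a dense subspace of $\mathcal H_q$. Indeed, a functional which annihilates them is represented by an element of $\mathcal H_{q/(q-1)}$. By Cauchy's formula, this element vanishes on the positive half-line and is therefore zero. The approximants of $F_*$ can be given real coefficients by averaging $F(\lambda)$ with $\overline{F(\bar\lambda)}$, which does not increase the error. Evaluation at $1$ is continuous on $\mathcal H_q$, so dividing a close approximant by its value at $1$ gives (18).

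Close the loop around this system by $v=z$, so that $\kappa=1$. The vector $x_0:=(I-A)^{-1}B$ satisfies $Cx_0=1$ and $(A+BC)x_0=x_0$. Hence $\mathbf V(\Phi)\ge T$. Letting $T\to+\infty$ shows that any valid factor in (17) is at least $1/(2+\epsilon)$. ∎

Lemma 2 also has a consequence for an arbitrary compact quasinilpotent operator $G$. In (10), take the first space to be $\mathbb C$, with $M_{11}=0$, $M_{12}=a^*$ and $M_{21}=b$ for unit vectors $a$, $b$. Then $\Phi=a^*(I-G)^{-1}b$, and (7) gives
$$
\mathbf V(M_r)\le\mathbf V(rG)+2\ln\big((1+r)(1+\|G\|)\big).
$$
By (14), for every $q\ge1$ there is a constant $c_q$ such that
$$
\|(I-G)^{-1}\|\le(2+\|G\|)^{c_q}\exp\Big(\frac12\sum_js_j(G)^q\Big). \tag{19}
$$
The factor $1/2$ is again optimal. To see this, take $G=\Gamma$ for the system (18) with $\kappa=1$. Then $\|G\|\le\|F\|_\infty$ and $\sum_js_j(G)^q\le(2+\epsilon)T$, while $(I-G)^{-1}$ maps the decaying function $Ce^{At}x_0$ to $e^t$.

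For $q=2$, the constant $1/2$ in (19) is Carleman's. Even values of $q$ reduce to that case by passing to a power of $G$, as in [18]. Bounds for general $q$, with constants derived from regularized determinants, can be found in [19].

## V. Stability under a moment constraint on the gain

Let $\Delta$ be a locally integrable $\mathbb R^{m\times p}$-valued function on $[0,+\infty)$, and let $\Phi_T$ be the transition matrix over $[0,T]$ of
$$
\dot x_t=(A+B\Delta_tC)x_t. \tag{20}
$$
The $q$th moment of the gain and the growth rate of $k$-dimensional volumes are
$$
\mu_q:=\limsup_{T\to+\infty}\frac1T\int_0^T\|\Delta_t\|^qdt,\qquad\Lambda_k:=\limsup_{T\to+\infty}\frac1T\sum_{j=1}^k\ln s_j(\Phi_T).
$$

**Theorem 2.** *Let $q\ge1$ and $\mu_q<+\infty$. Suppose $\alpha\ge0$ is such that $A+\alpha I$ is Hurwitz and the system $F_\alpha:=(A+\alpha I,B,C)$ has a finite $\mathcal H_q$-norm. Then*
$$
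\Lambda_k\le\frac12\,\mu_q\|F_\alpha\|_q^q-k\alpha,\qquad1\le k\le n. \tag{21}
$$
*In particular, $k$-dimensional volumes decay exponentially if*
$$
\mu_q\|F_\alpha\|_q^q<2k\alpha. \tag{22}
$$
*For $k=1$, this means that all solutions of (20) decay exponentially. For any $q$, $k$ and $\alpha>0$, this criterion fails for some system if the number $2$ in (22) is increased.*

*Proof.* The system $F_\alpha$ with the feedback $\Delta$ has transition matrix $e^{\alpha T}\Phi_T$, and
$$
k\alpha T+\sum_{j=1}^k\ln s_j(\Phi_T)\le\mathbf V(e^{\alpha T}\Phi_T).
$$
Apply Theorem 1 with $\kappa_t=\|\Delta_t\|$. Since $\kappa\le1+\kappa^q$, the remainder in (17) is $O(\ln T)$, and (21) follows.

For the last assertion, let $F_\alpha$ consist of $k$ parallel copies of the system (18), with $\lambda$ replaced by $\lambda/\alpha$, and put $\Delta=I_k$. Then $\mu_q\|F_\alpha\|_q^q<(2+\epsilon)k\alpha$. However, the kernel of $A+BC$ has dimension at least $k$, so $\Lambda_k\ge0$. ∎

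If $\Delta$ is a stationary ergodic process with $\mathbf E\|\Delta_0\|^q<+\infty$, then almost surely $\mu_q=\mathbf E\|\Delta_0\|^q$, and $\Lambda_k$ is the sum of the $k$ largest Lyapunov exponents. Thus (22) with $k=1$ is an almost sure stability criterion which needs no information on the correlations of $\Delta$.

For $q=4$, the criterion can be checked by solving two Lyapunov equations. Let $H_\alpha=Q_\alpha P_\alpha$ be the product of the observability and controllability Gramians of $F_\alpha$. By the formula for the quartic norm in [1, Lemma 2], the criterion becomes
$$
-2\,\mathrm{Tr}\big((A+\alpha I)^{\rm T}H_\alpha^2\big)\,\mathbf E\|\Delta_0\|^4<\alpha.
$$
For $q=2$, the bound (21) can also be obtained by the classical method, with the observability Gramian as a Lyapunov matrix. At the other end of the scale, suppose $\|\Delta_t\|\le\kappa$ for all $t$ and $\kappa\|F\|_\infty<1$. Then $\kappa\|F_\alpha\|_\infty<1$ for some $\alpha>0$, and
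$$
\mu_q\|F_\alpha\|_q^q\le\kappa^2\|F_\alpha\|_2^2\,(\kappa\|F_\alpha\|_\infty)^{q-2}\to0,\qquad q\to+\infty.
$$
Hence (22) contains the usual small-gain condition for (20).

Theorem 2 also applies to the variational equation of a Lur'e system $\dot x=Ax+Bf(Cx)$ with $f$ continuously differentiable. Let $\nu$ be an ergodic invariant probability measure with compact support. By Ruelle's inequality [20], its Kolmogorov-Sinai entropy does not exceed the sum of the positive Lyapunov exponents. By (21) with $\alpha=0$ and $q>1$, this entropy is at most
$$
\frac12\,\|F\|_q^q\int\|f'(Cx)\|^q\,\nu(dx).
$$

## VI. Volume expansion in the time-frequency plane

The next bound involves only those times and frequencies at which the small-gain condition $\kappa_t\sigma_j(\omega)<1$ is violated or nearly violated. For $s>0$ and $R>1$, put
$$
\psi(s):=\frac{(s-1)_+^2}{s},\qquad\psi(0):=0,\qquad\gamma_R:=\frac{R+1}{(R-1)\ln R}. \tag{23}
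$$

**Theorem 3.** *Let the system (1) be stable, and let $R>1$. There is a constant $c$, depending only on $n$, $\beta$ and $R$, such that for every horizon $T$, gain $\kappa$ and perturbation $D$,*
$$
\mathbf V(\Phi)\le\frac{\gamma_R}{2\pi}\int_0^T\!\!\int_{-\infty}^{+\infty}\sum_j\psi\big(R^2\kappa_t\sigma_j(\omega)\big)\,d\omega\,dt+c\ln(2+K). \tag{24}
$$

*Proof.* By (12) and (13),
$$
\mathbf V(\Phi)\le\frac{R+1}{R-1}\sum_j\ln^+(Rs_j(\Gamma))+c\ln(2+K).
$$
If $Rs\ge1$, then
$$
\sqrt{R^2s}-1\ge\frac{\ln R+\ln(Rs)}2\ge\sqrt{\ln R\,\ln(Rs)}.
$$
Hence $\ln^+(Rs)\le(\sqrt{R^2s}-1)_+^2/\ln R$ for all $s\ge0$. It remains to apply (A.2) of Appendix A to the gain $R^2\kappa$, for which the operator (8) is $R^2\Gamma$. ∎

## VII. Variational principle for output energy cumulant costs

Consider an OEC cost with nonnegative weights $\varphi_k$, not all zero:
$$
J(F):=\sum_{k\ge1}\varphi_k\|F\|_{2k}^{2k}=\frac1{2\pi}\int_{-\infty}^{+\infty}\sum_j\varphi(\sigma_j(\omega))\,d\omega,\qquad\varphi(\sigma):=\sum_{k\ge1}\varphi_k\sigma^{2k}. \tag{25}
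$$
We call a gain on $[0,T]$ *admissible* if
$$
\frac1T\,\mathrm{mes}\{t:\kappa_t>r\}\le\tau(r):=\sum_{k\ge1}\frac{2k\varphi_k}{r^{2k}}\qquad\text{for all }r>0, \tag{26}
$$
where mes is Lebesgue measure. The worst-case volume growth rate is
$$
\mathbf h(F):=\limsup_{T\to+\infty}\frac1T\sup_{\kappa,D}\mathbf V(\Phi), \tag{27}
$$
with the supremum over all admissible gains and all perturbations.

We also single out slow perturbations. A pair $(\kappa,D)$ is *$\ell$-buffered* if $[0,T]$ consists of $N$ intervals of length $\ell$, the gain is constant on each of them, and $D$ is a concatenation of $N$ perturbations on these intervals, each with a zero block $D_{22}$. The signal emitted during an interval then depends only on the state at its beginning. Let $\mathbf h_\ell(F)$ be defined by (27) with $T=N\ell$ and the supremum restricted to admissible $\ell$-buffered pairs.

We assume that the transfer function is not identically zero and that the weights are normalised by
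$$
\tau(r_0)\le1,\qquad r_0:=1/\|F\|_\infty. \tag{28}
$$
This means that $\tau(r)$ is a feasible fraction of time at every level $r$ above the small-gain threshold. Whenever $\tau(r_0)$ is finite, (28) can be arranged by multiplying the cost by a small positive constant.

**Theorem 4.** *Let the stable system (1) and the nonnegative weights in (25) satisfy (28). Then*
$$
J(F)=\lim_{\ell\to+\infty}\mathbf h_\ell(F). \tag{29}
$$
*Moreover, for every $R>1$,*
$$
J(F)\le\mathbf h(F)\le\gamma_R\sum_{k\ge1}\frac{4k}{4k^2-1}R^{4k}\varphi_k\|F\|_{2k}^{2k}\le\frac43\gamma_R\,J(R^2F). \tag{30}
$$

*Proof.* By (28), $\tau(r)\le(r_0/r)^2$ for $r\ge r_0$. Thus every admissible gain satisfies $K\le2r_0T$. Also, if $\chi$ is nondecreasing and locally absolutely continuous with $\chi(0)=0$, then (26) implies that
$$
\frac1T\int_0^T\chi(\kappa_t)\,dt\le\int_0^{+\infty}\chi'(r)\tau(r)\,dr.
$$
For $\sigma>0$, the choices $\chi(r)=\ln^+(r\sigma)$ and $\chi(r)=\psi(r\sigma)$ give
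$$
\frac1T\int_0^T\ln^+(\kappa_t\sigma)\,dt\le\int_{1/\sigma}^{+\infty}\tau(r)\frac{dr}r=\varphi(\sigma), \tag{31}
$$
$$
\frac1T\int_0^T\psi(\kappa_t\sigma)\,dt\le\int_1^{+\infty}(1-s^{-2})\,\tau(s/\sigma)\,ds=\sum_{k\ge1}\frac{4k}{4k^2-1}\varphi_k\sigma^{2k}. \tag{32}
$$
Substituting (32), with $\sigma=R^2\sigma_j(\omega)$, into Theorem 3 proves the upper bounds in (30). Since $\mathbf h\ge\mathbf h_\ell$, the lower bound will follow from (29).

Let $\Pi_\ell$ be the periodic input-output operator of Appendix B, and put
$$
J_\ell:=\frac1\ell\sum_j\varphi(s_j(\Pi_\ell))=\frac1\ell\sum_{\omega\in(2\pi/\ell)\mathbb Z}\ \sum_j\varphi(\sigma_j(\omega)).
$$
By (28), $\varphi$ is continuous on $[0,\|F\|_\infty]$ and satisfies $\varphi(\sigma)\le(r_0\sigma)^2/2$ there. The integrand in (25) is therefore continuous and is $O(\omega^{-2})$ at infinity. Hence the Riemann sums $J_\ell$ converge to $J(F)$, and it suffices to show that
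$$
J_\ell-\frac n{2\ell}\le\mathbf h_\ell(F)\le J_\ell+\frac{3n}\ell\ln\big(\beta(1+2r_0\ell)\big). \tag{33}
$$

*Upper bound in (33).* Consider one interval, with constant gain $r$ and $D_{22}=0$. Put $E:=(I-D_{21}^*D_{21})^{1/2}$. By (3),
$$
|D_{11}\eta+D_{12}y|^2\le|E\eta|^2+\int_0^\ell|y_t|^2dt.
$$
The terminal state of the perturbation is thus $D'(E\eta,y)$ for some contraction $D'$. Consequently, the transition operator over the interval is the composition of the isometry $(x,\eta)\mapsto(x,E\eta,D_{21}\eta)$, the operator $I_{\mathfrak H}\oplus\mathbf F$, and the contraction $I_n\oplus D'$, up to the order of the variables. By (6), its volume expansion is at most $\mathbf V(\mathbf F)$.

By Lemma 4 of Appendix B, $\mathbf F-(0\oplus r\Pi_\ell)$ has rank at most $3n$. Hence (7) and (9) yield
$$
\mathbf V(\mathbf F)\le\sum_j\ln^+(rs_j(\Pi_\ell))+3n\ln\big(\beta(1+r\ell)\big).
$$
Add these bounds over the $N$ intervals, using (6), and divide by $N\ell$. By (31), the first terms contribute at most $J_\ell$. The second terms are bounded as in (33) by concavity of the logarithm, since the average gain is at most $2r_0$.

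*Lower bound in (33).* We construct a perturbation which records and replays signals, in the spirit of the destabilizing perturbations of [21]. The function $\tau$ is continuous and strictly decreasing to zero on $[r_0,+\infty)$. For $\nu=1,\dots,N$, define the gain $r_\nu$ on the $\nu$th interval by $\tau(r_\nu)=\nu/N$ if $\nu/N\le\tau(r_0)$, and put $r_\nu:=0$ otherwise.

The fraction of indices with $r_\nu>r$ is at most $\tau(r)$ for every $r>0$, so this gain is admissible. For $r\ge r_0$, the fraction is at least $\tau(r)-1/N$. By dominated convergence in the integral in (31),
$$
\lim_{N\to+\infty}\frac1N\sum_{\nu=1}^N\ln^+(r_\nu\sigma)=\varphi(\sigma),\qquad0\le\sigma\le\|F\|_\infty. \tag{34}
$$

Let $F_\ell$, $\mathcal U_\ell$ and $s_j'$ be as in Appendix B. For the nonzero singular values $s_j'$, choose real orthonormal systems $e_j\in\mathcal U_\ell$ and $\tilde e_j$ with $F_\ell e_j=s_j'\tilde e_j$. Take $\mathfrak H=\mathbb R^d$, where $d$ is the finite number of indices with $r_1s_j'>1$. On the $\nu$th interval, put $\mathcal I_\nu:=\{j:r_\nu s_j'>1\}$, and define the output $u$ and the next state $\eta^+$ by
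$$
u=\sum_{j\in\mathcal I_\nu}\eta_je_j,\qquad\eta_j^+=\begin{cases}\langle y,\tilde e_j\rangle,&j\in\mathcal I_\nu,\\ \eta_j,&j\notin\mathcal I_\nu.\end{cases}
$$
Here $D_{22}=0$, and (3) holds by Bessel's inequality.

If $x=0$ at the beginning of the interval, then $x=0$ at its end, because $u\in\mathcal U_\ell$. In this case $y=r_\nu F_\ell u$, and so $\eta_j^+=\max(1,r_\nu s_j')\,\eta_j$. Thus the subspace $\{0\}\oplus\mathfrak H$ is invariant under $\Phi$, which acts on it diagonally, and
$$
\mathbf V(\Phi)\ge\sum_j\sum_{\nu=1}^N\ln^+(r_\nu s_j').
$$
By (34), Fatou's lemma and (B.1),
$$
\mathbf h_\ell(F)\ge\frac1\ell\sum_j\varphi(s_j')\ge J_\ell-\frac n\ell\,\varphi(\|F\|_\infty)\ge J_\ell-\frac n{2\ell}.
$$
This proves (33) and the theorem. ∎

The expansion factors in this construction are eigenvalues of $\Phi$. Repeating the perturbation periodically therefore sustains the growth over an infinite horizon.

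For a single norm of order $q=2k$, the constraint (26) is a power law $\tau(r)=(\delta/r)^q$, with $\varphi_k=\delta^q/q$. Take $R=e^{1/q}$, so that $\gamma_R=q\coth(1/(2q))\le2q^2+1/6$. Since $2e^2(2q^2+1/6)/(q^2-1)<41$ for $q\ge2$, (30) gives
$$
\frac1q\,\delta^q\|F\|_q^q\le\mathbf h(F)\le41\,\delta^q\|F\|_q^q,\qquad\text{provided }\delta\|F\|_\infty\le1. \tag{35}
$$
Thus the growth rate of the $k$th output energy cumulant measures the vulnerability of the system to dynamic feedback whose gain has tail index $2k$.

The risk-sensitive index has the weights $\varphi_k=\epsilon\theta^{k-1}/k$, where $\epsilon>0$ is a normalising factor; see [1]. It corresponds to $\tau(r)=2\epsilon/(r^2-\theta)$ for $r>\sqrt\theta$. The quadro-quartic functional $\mathbf Q_\theta(F)=\|F\|_2^2+\theta\|F\|_4^4/2$, with $\theta\ge0$, corresponds in the same way to
$$
\tau(r)=2\epsilon\,(r^{-2}+\theta r^{-4}).
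$$
Take $R=e^{1/4}$ in (30). Since $4\coth(1/8)\max(4e/3,\,8e^2/15)<127$, it follows under (28) that
$$
\epsilon\,\mathbf Q_\theta(F)=\lim_{\ell\to+\infty}\mathbf h_\ell(F)\le\mathbf h(F)\le127\,\epsilon\,\mathbf Q_\theta(F). \tag{36}
$$
The constants $41$ and $127$ have not been optimised.

Now consider any family of stabilizing linear time-invariant controllers whose closed-loop systems have the form (1) and satisfy (28). By (36), a controller which minimizes the LQQG cost over this family minimizes the limiting worst-case rate for slow perturbations exactly. It also minimizes the worst-case rate over all perturbations to within a factor of $127$. The design parameter $\theta$ is the relative weight of the two power laws in the tail of the gain.

## Appendix

### A. Singular values of a weighted convolution operator

The first inequality below is a matrix form of the Kato-Seiler-Simon inequality [13, Theorem 4.1]. The second uses the version of Cwikel's decomposition [14] due to Hundertmark, Kunstmann, Ried and Vugalter [15].

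**Lemma 3.** *For every gain $\kappa$ and every $q\ge1$, the operator (8) satisfies*
$$
\sum_js_j(\Gamma)^q\le\|F\|_q^q\int_0^T\kappa_t^q\,dt, \tag{A.1}
$$
$$
\sum_j\Big(\sqrt{s_j(\Gamma)}-1\Big)_+^2\le\frac1{2\pi}\int_0^T\!\!\int_{-\infty}^{+\infty}\sum_j\psi(\kappa_t\sigma_j(\omega))\,d\omega\,dt, \tag{A.2}
$$
*where $\psi$ is given by (23).*

*Proof.* The operators (8) for the gains $\min(\kappa,N)$ converge to $\Gamma$ in the Hilbert-Schmidt norm as $N\to+\infty$. By Fatou's lemma and the monotonicity of $\psi$, we may therefore assume that $\kappa$ is bounded. Extend it by zero to $\mathbb R$, and let $a$ be the operator of multiplication by $\sqrt\kappa$.

The polar decomposition gives $F(i\omega)=\rho_1(\omega)W(\omega)\rho_2(\omega)$, where $W(\omega)$ is a measurable partial isometry and
$$
\rho_1(\omega):=(F(i\omega)F(i\omega)^*)^{1/4},\qquad\rho_2(\omega):=(F(i\omega)^*F(i\omega))^{1/4}.
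$$
The nonzero eigenvalues of each of these matrices are the nonzero numbers $\sqrt{\sigma_j(\omega)}$. Let $b_1$, $b_2$ and $\mathcal W$ be the Fourier multipliers with symbols $\rho_1$, $\rho_2$ and $W$. Then $\Gamma$, extended by zero, equals $(ab_1)\mathcal W(ab_2)^*$. Below, $(b,\rho)$ stands for either $(b_1,\rho_1)$ or $(b_2,\rho_2)$.

The Araki-Lieb-Thirring inequality [10], [22] states that $\mathrm{Tr}((ab^2a)^q)\le\mathrm{Tr}(a^qb^{2q}a^q)$ for positive semi-definite operators $a$, $b$ and $q\ge1$. The right-hand side is the squared Hilbert-Schmidt norm of $a^qb^q$. By the Plancherel theorem,
$$
\sum_js_j(ab)^{2q}\le\frac1{2\pi}\int_0^T\kappa_t^q\,dt\int_{-\infty}^{+\infty}\mathrm{Tr}(\rho(\omega)^{2q})\,d\omega=\|F\|_q^q\int_0^T\kappa_t^q\,dt. \tag{A.3}
$$
In particular, the case $q=2$ shows that $ab$ is compact.

Let $\chi$ be continuous and nondecreasing on $[0,+\infty)$, with $\chi(0)=0$ and $\chi(e^x)$ convex in $x$. Horn's inequality for the singular values of a product [13, Chapter 1], followed by this convexity, gives
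$$
\sum_j\chi(s_j(\Gamma))\le\sum_j\chi\big(s_j(ab_1)s_j(ab_2)\big)\le\frac12\sum_j\Big(\chi(s_j(ab_1)^2)+\chi(s_j(ab_2)^2)\Big). \tag{A.4}
$$
Taking $\chi(s)=s^q$ and using (A.3) proves (A.1).

For (A.2), we use the characteristic function of the Cauchy distribution in the form
$$
\min(s,1/s)=\int_{-\infty}^{+\infty}s^{i\xi}\,\frac{d\xi}{\pi(1+\xi^2)},\qquad s>0.
$$
With the convention $0^{i\xi}:=0$, the operator
$$
Y:=\int_{-\infty}^{+\infty}a^{i\xi}b^{i\xi}\,\frac{d\xi}{\pi(1+\xi^2)}
$$
is an average of contractions, so $\|Y\|\le1$. Put $\upsilon(s):=(s-1/s)_+$ and $\upsilon(0):=0$. Since $\kappa_t$ is a scalar, for every $w\in L^2$ with an integrable Fourier transform $\widehat w$ we have
$$
((ab-Y)w)_t=\frac1{2\pi}\int_{-\infty}^{+\infty}e^{i\omega t}\,\upsilon\big(\sqrt{\kappa_t}\,\rho(\omega)\big)\,\widehat w(\omega)\,d\omega.
$$
As $\upsilon(\sqrt s)^2=\psi(s)$, the squared Hilbert-Schmidt norm of $ab-Y$ equals the right-hand side of (A.2). Furthermore, $s_j(ab)\le1+s_j(ab-Y)$, so $\sum_j(s_j(ab)-1)_+^2$ is bounded by the same quantity. Now (A.2) follows from (A.4) with $\chi(s)=(\sqrt s-1)_+^2$. ∎

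### B. Periodic input-output operator

Let $F_\ell$ map an input $v\in L^2([0,\ell],\mathbb R^m)$ of the system (1) to its output for $x_0=0$. Let $\Pi_\ell$ map $v$ to the output under the periodic boundary condition $x_0=x_\ell$. This condition determines $x_0$ uniquely, because $I-e^{A\ell}$ is nonsingular. Finally, let
$$
\mathcal U_\ell:=\Big\{v:\int_0^\ell e^{A(\ell-t)}Bv_t\,dt=0\Big\}
$$
be the subspace of inputs which return the zero state to zero.

**Lemma 4.** *The operator $\Pi_\ell$ is compact. Its nonzero singular values are the nonzero numbers $\sigma_j(\omega)$ with $\omega\in(2\pi/\ell)\mathbb Z$, and $F_\ell-\Pi_\ell$ has rank at most $n$. The singular values $s_j'$ of the restriction of $F_\ell$ to $\mathcal U_\ell$ satisfy*
$$
s_{j+n}(\Pi_\ell)\le s_j'\le\|F\|_\infty. \tag{B.1}
$$

*Proof.* The operator $\Pi_\ell$ multiplies the Fourier coefficient of the input at each frequency $\omega\in(2\pi/\ell)\mathbb Z$ by the matrix $F(i\omega)$, which tends to zero at infinity. This proves its compactness and identifies its singular values.

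Let $P$ be the orthogonal projection onto $\mathcal U_\ell$, so that $I-P$ has rank at most $n$. For $v\in\mathcal U_\ell$, the solution with $x_0=0$ satisfies the periodic boundary condition. Hence $F_\ell P=\Pi_\ell P$. It follows that both
$$
F_\ell-\Pi_\ell=(F_\ell-\Pi_\ell)(I-P)\qquad\text{and}\qquad\Pi_\ell-F_\ell P=\Pi_\ell(I-P)
$$
have rank at most $n$. Since $s_j'=s_j(F_\ell P)$, the second of these rank bounds gives the first inequality in (B.1). The other inequality follows from $\|\Pi_\ell P\|\le\|F\|_\infty$. ∎
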